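\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathcal W_2}
\newcommand{\B}{\mathcal B}
\newcommand{\fc}{f^{(c)}}

\title{Stochastic Gradients Need No Extra Communication:\\ Sample-Optimal Federated Sampling with Frozen Minibatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work reduces federated sampling with stochastic gradients to federated sampling with exact gradients, at the optimal sample size. The clients draw random $m$-strongly convex losses on $\R^d$ with condition number $\kappa$. The gradient noise has an unknown, position-dependent law, whose covariance has operator norm at most $\sigma^2$ and trace at most $\tau^2$. We prove that each client may freeze a single trimmed minibatch and then run any exact-gradient protocol unchanged. Total variation error $\epsilon$ is reached with $O(\sigma\tau/(m\epsilon)+\kappa\sqrt d)$ losses shared among the clients, plus logarithmically many per client. For isotropic noise this is of order $\sqrt d/\epsilon$, a size at which the minibatch posterior can still be almost singular with respect to the target. For sub-Gaussian noise, logarithmically many frozen minibatches, thinned according to the current state, lower the noise cost to $\widetilde O(\sigma^2/m+\sigma\sqrt{d/m})$, with polylogarithmic dependence on $1/\epsilon$. This second sample bound holds under a log-Sobolev inequality, without convexity or Lipschitz gradients. Both noise costs are optimal even with unlimited communication, the first up to a constant and the second up to logarithms.
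\end{abstract}

\section{Introduction}

In federated learning (FL), $N$ clients fit a common model while their data stay local \cite{McMahan}. They coordinate through a server, and the number of communication rounds is usually the scarcest resource. Bayesian FL asks for a draw from a posterior
\[
\pi\propto e^{-f},\qquad f=\sum_{c=1}^N w_c\fc,\qquad w_c>0,\quad \sum_c w_c=1,
\]
where the local loss $\fc:\R^d\to\R$ is accessible only to client $c$.

Hamiltonian Monte Carlo (HMC) has led to strong guarantees for this task. FA-HMC \cite{FAHMC} reaches Wasserstein error $\epsilon$ in $\widetilde O(\sqrt d/\epsilon)$ rounds. Liang, Wang, Lin and Song \cite{AFHMC} added a drift correction, and their algorithm AFHMC needs $\widetilde O((d/\epsilon^2)^{1/3})$ rounds. Their proof requires exact local gradients. They leave stochastic gradients open, observe that a sharp rate is missing even for centralized HMC, and name nonconvex targets as a second open direction.

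There are two usual responses to gradient noise. One can shorten the steps, which costs rounds. Or one can enlarge the minibatch until every gradient is accurate, which costs order $d/\epsilon^2$ samples when each coordinate has unit noise. This raises a question about all protocols at once. \emph{Can one keep the communication cost of the best exact-gradient sampler, and use no more data than a centralized sampler must?}

We answer yes. Our clients do not redraw their minibatches at every step. They freeze them, so that the network faces an exact-gradient problem. The posterior of the frozen problem may be far from $\pi$. The law of the output, however, is the \emph{average} of that posterior over the minibatch, and we show that the average converges much faster.

\section{Related Works and Our Contributions}

\paragraph{Federated sampling.}
Federated Langevin algorithms are analyzed in \cite{Deng,Plassier}, and Hamiltonian ones in \cite{FAHMC,AFHMC}. A centralized sampler also gives a protocol, with one round per gradient query. The proximal bouncy particle sampler uses $\widetilde O(\sqrt\kappa\,d^{1/4})$ expected queries from a warm start \cite{CCLZ}. At condition number two and constant accuracy, $d^{o(1)}$ queries suffice \cite{OpenAI}. Both results assume exact gradients.

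\paragraph{Sampling with stochastic gradients.}
Classical bounds for stochastic gradient Langevin dynamics (SGLD) have a noise cost of order $\tau^2/\epsilon^2$ \cite{DK}. Das, Nagaraj and Raj \cite{DNR} exploited the fact that centered noise is partly hidden by the Gaussian increments. Paulin and Whalley \cite{PW} obtain order $\tau^2/\epsilon$, with $\tau$ a fourth-moment norm of the noise. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} obtain $\widetilde O(\kappa\sqrt d+\tau^2/m)$ queries for light tails, and $\widetilde O(\kappa\sqrt d\,(1+\tau^2/(m\epsilon)))$ for finite variance. They also prove a one-dimensional lower bound of order $1/\epsilon$. Ou and Wang \cite{OW} determine the finite-variance rate in fixed dimension. These bounds do not separate the trace of the noise covariance from its operator norm.

\paragraph{Random and augmented likelihoods.}
Freezing a minibatch is the sampling analogue of empirical risk minimization \cite{SSSS}. Posteriors built from random likelihoods are studied in \cite{LST}, and averages of bootstrap posteriors in \cite{HM}. Our first proof uses Lindeberg's replacement method. Our second algorithm builds on the state-dependent minibatches of Firefly Monte Carlo \cite{MA} and, more directly, on Poisson minibatching \cite{ZD}. We analyze it as a two-block Gibbs sampler, in the spirit of the proximal sampler \cite{Prox,CCSW}. Its control variate plays a role similar to the drift corrections of \cite{Scaffold,AFHMC}.

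\medskip
Our contributions are the following.
\begin{enumerate}
\item We prove that the averaged posterior of $n$ random strongly convex losses is within $O(\sigma\tau/(mn))$ of the target (Theorem~\ref{thm:one}). Hence every exact-gradient protocol tolerates finite-variance noise with no extra communication, and with linear speed-up in the number of clients.
\item For sub-Gaussian noise, we give a high-accuracy sampler that changes its minibatch only logarithmically many times (Theorem~\ref{thm:thin}). Its sample bound covers nonconvex targets. In the strongly convex and smooth case, each frozen problem has condition number $O(\kappa)$, so communication grows only by a logarithmic factor (Theorem~\ref{thm:rounds}).
\item We prove matching lower bounds in high dimension (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Motivation and Algorithm}

Client $c$ can draw independent random $C^1$ losses $F\sim P_c$ with $\E\nabla F(\theta)=\nabla\fc(\theta)$ for all $\theta$. A loss corresponds to a data record or a small group of records. Once drawn, it can be evaluated at any number of points. We count drawn losses and communication rounds. A point $\theta_0$ is known to all clients, and every loss is normalized to vanish at $\theta_0$. We write $\pi_g$ for the probability measure proportional to $e^{-g}$.

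Consider $\nabla F(\theta)=\theta-z$ with $z\sim\mathcal N(\mu,\sigma^2I)$, so that $\pi=\mathcal N(\mu,I)$. A minibatch of size $n$ has posterior $\mathcal N(\bar z,I)$, which is almost singular with respect to $\pi$ when $n\ll\sigma^2d$. Yet one draw from it has unconditional law $\mathcal N(\mu,(1+\sigma^2/n)I)$, at total variation distance $O(\sigma^2\sqrt d/n)$ from $\pi$. We will show that the same cancellation occurs for general strongly convex losses. With heavy tails, outliers have to be removed first.

\begin{algo}[One frozen minibatch]\label{alg:one}
Given $n$ and integers $n_c$, put $R=n\sqrt m/20$. Steps 1 and 2 are local to client $c$.
\begin{enumerate}
\item Draw $2n_c$ losses. Among their gradients at $\theta_0$, pick one, $a_c$, that is within $4\tau$ of more than half of them.
\item Draw $2n_c$ new losses and discard those with $\|\nabla F(\theta_0)-a_c\|>R$. Let $\hat f^{(c)}$ be the average of the first $n_c$ that remain. If step 1 or 2 cannot be completed, let $\hat f^{(c)}$ be the first loss drawn.
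\item Run an exact-gradient protocol for $\hat f=\sum_cw_c\hat f^{(c)}$ and return its output.
\end{enumerate}
\end{algo}

The example has a bias of order $1/n$. To remove it, we let the minibatch depend on the current state. The minibatch then acts as a very noisy observation of the state, and we draw the next state from the resulting posterior. If the selection rate is affine in the loss, the unknown function $f$ cancels from this posterior. We use the rate
\[
\phi(s)=\begin{cases}1-s,&s\le 1/2,\\ \tfrac12e^{1-2s},&s>1/2,\end{cases}\qquad \psi=-\log\phi .
\]
Let $\B(\varrho)$ be the closed ball of radius $\varrho$ around $\theta_0$.

\begin{algo}[Thinned minibatches]\label{alg:thin}
Given $T,\varrho,\vartheta$ and integers $n_c$, set $\theta=\theta_0$ and repeat the following epoch $T$ times. Steps 1--3 are local to client $c$.
\begin{enumerate}
\item Draw $5n_c$ fresh losses. Let $G_c$ be the average of the first $n_c$, and put
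\[
s_{c,F}(x,t)=\frac{w_c(F-G_c)(x)-t}{n_c}.
\]
\item Draw an exponential variable $t_c$ of mean $\vartheta$, and $J_c\sim\mathrm{Poisson}(2n_c)$. Keep each of the next $\min\{J_c,4n_c\}$ losses independently, with probability $\min\{1,\phi(s_{c,F}(\theta,t_c))/2\}$. Call the kept multiset $S_c$.
\item Define
\[
V_c(x,t)=w_cG_c(x)+\Bigl(1+\frac1\vartheta\Bigr)t+\sum_{F\in S_c}\psi(s_{c,F}(x,t)),\qquad
U_c(x)=-\log\int_0^\infty e^{-V_c(x,t)}\,dt .
\]
\item Draw $\theta'\sim\pi_U$, where $U=\sum_cU_c$. (If $e^{-U}$ is not integrable, take $\theta'=\theta_0$.) Let the new $\theta$ be the projection of $\theta'$ onto $\B(\varrho)$.
\end{enumerate}
Return the last $\theta'$.
\end{algo}

Subtracting $G_c$ ensures that the selection rate depends only on the noise, however much the clients differ. The subtraction could destroy convexity, and the scalar $t$ is there to restore it. Evaluating $U_c$ and $\nabla U_c$ takes one pass over the frozen losses and some one-dimensional integrals.

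\section{Convergence Analysis}

Let $\zeta_F=\nabla F-\nabla\fc$ be the gradient noise of $F\sim P_c$. Each result states which of the following assumptions it uses.

\begin{assumption}[Strong convexity]\label{a:convex}
For each $c$, almost every $F\sim P_c$ is $m$-strongly convex.
\end{assumption}

\begin{assumption}[Smoothness and initialization]\label{a:smooth}
For each $c$, almost every $F\sim P_c$ is $C^2$ with $M$-Lipschitz gradient. The minimizer $\theta^*$ of $f$ satisfies $\|\theta^*-\theta_0\|\le\sqrt{d/m}$. We write $\kappa=M/m$.
\end{assumption}

\begin{assumption}[Finite variance]\label{a:var}
For all $c$ and $\theta$, we have $\mathrm{Cov}(\zeta_F(\theta))\preceq\sigma^2I$ and $\E\|\zeta_F(\theta)\|^2\le\tau^2$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{a:sg}
For all $c$, $\theta$ and $v$, we have $\E e^{\langle v,\zeta_F(\theta)\rangle}\le e^{\sigma^2\|v\|^2/2}$.
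\end{assumption}

The convexity and smoothness conditions are those of \cite{AFHMC}, imposed on the random losses. No similarity between clients is assumed. The best constants in Assumption~\ref{a:var} satisfy $\sigma\le\tau\le\sigma\sqrt d$. Below, $\epsilon\in(0,1)$ and $C$ denotes an absolute constant.

\begin{theorem}[One minibatch suffices]\label{thm:one}
Let Assumptions~\ref{a:convex} and~\ref{a:var} hold, and let $n_c\ge w_cn$ for all $c$.
\begin{enumerate}
\item[(a)] Suppose that $\sup_\theta\|\zeta_F(\theta)\|\le\tau$ almost surely and $n\ge2\tau/\sqrt m$. If $\hat f^{(c)}$ is the plain average of $n_c$ losses, then
\[
\TV(\E\pi_{\hat f},\pi)\le\frac{\sigma\tau}{mn},\qquad \W(\E\pi_{\hat f},\pi)\le\frac{3\sigma\tau}{m^{3/2}n}.
\]
\item[(b)] Suppose instead that Assumption~\ref{a:smooth} holds and $\tau\le\sigma\sqrt d$. Let
\[
n\ge120\Bigl(\frac{\sigma\tau}{m\epsilon}+\kappa\sqrt d\Bigr),\qquad n_c\ge4\log\frac{4N}{\epsilon}.
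\]
Then the function $\hat f$ of Algorithm~\ref{alg:one} satisfies $\TV(\E\pi_{\hat f},\pi)\le\epsilon$. With probability at least $1-\epsilon$, its minimizer lies in $\B(n/\sqrt m)$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch of proof.}
We replace population losses by random losses one at a time. One replacement moves the posterior by about $\tau/(n\sqrt m)$. Let $r$ be the density ratio between the new and the old posterior. Since the noise is centered, the gradient of $\E r$ is a covariance between $r$ and the noise. Only the operator norm enters a bound on this covariance. The Poincar\'e inequality then shows that averaging gains a factor $\sigma/(n\sqrt m)$ (Lemma~\ref{lem:avg}). Summing over the $n$ replacements gives $\sigma\tau/(mn)$.

\medskip
Each $\hat f^{(c)}$ is again $m$-strongly convex and $M$-smooth. Conditioning on the minibatches therefore gives the following.

\begin{corollary}[No extra communication]\label{cor:one}
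Take any protocol that has total variation error at most $\delta$ on all exact-gradient instances with $C^2$, $m$-strongly convex, $M$-smooth local losses and minimizer in $\B(n/\sqrt m)$. In the setting of Theorem~\ref{thm:one}(b), Algorithm~\ref{alg:one} with this protocol has error at most $2\epsilon+\delta$ and sends no other message. With the smallest admissible $n$ and $n_c$, client $c$ draws
\[
O\Bigl(w_c\Bigl(\frac{\sigma\tau}{m\epsilon}+\kappa\sqrt d\Bigr)+\log\frac{2N}\epsilon\Bigr)\ \text{losses}.
\]
\end{corollary}

The next theorem removes the factor $1/\epsilon$ for light tails. It assumes neither convexity nor Lipschitz gradients. The log-Sobolev inequality $\mathrm{LSI}(m)$ is recalled in Appendix~\ref{app:facts}.

\begin{theorem}[High accuracy]\label{thm:thin}
Let Assumption~\ref{a:sg} hold. Suppose that $\pi$ satisfies $\mathrm{LSI}(m)$ and $\E_\pi\|\theta-\theta_0\|^2\le D^2$. Fix $\vartheta\ge1$. For a large enough absolute constant $C_0$, set
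\begin{gather*}
L=C_0\log\Bigl(N+d+\vartheta+mD^2+\frac{\sigma^2}m+\frac1\epsilon\Bigr),\qquad T=\Bigl\lceil\log_2\Bigl(2+\frac{mD^2}{\epsilon^2}\Bigr)\Bigr\rceil,\\
\varrho=2D+4\sqrt{L/m},\qquad n=1+\frac{64\sigma^2}m+8\sigma\varrho\sqrt L,\qquad w_cn+4\vartheta L\le n_c\le e^L .
\end{gather*}
Then the output of Algorithm~\ref{alg:thin} is within $\epsilon$ of $\pi$ in total variation. With the smallest admissible $n_c$, client $c$ draws $\widetilde O(w_c(\sigma^2/m+\sigma D)+\vartheta)$ losses.
\end{theorem}

If $\theta_0$ is within $\sqrt{d/m}$ of the mean of $\pi$, the Poincar\'e inequality allows $D=2\sqrt{d/m}$.

\paragraph{Sketch of proof.}
The minibatches generated at two states $x,y$ have relative entropy at most $4\sigma^2\|x-y\|^2/n$. The law $\pi_U$ is the Bayes posterior of the state given the minibatch, up to a small defect from the non-affine part of $\phi$. Data processing and Talagrand's inequality show that an epoch contracts the relative entropy to $\pi$ by the factor $32\sigma^2/(mn)$.

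\medskip
Theorem~\ref{thm:thin} takes step 4 to be exact. In the convex case, that step is an ordinary exact-gradient problem. Call a potential \emph{admissible} if it is $C^2$, $(m/2)$-strongly convex and $CM$-smooth, with minimizer in $\B(e^L/\sqrt m)$.

\begin{theorem}[Communication at high accuracy]\label{thm:rounds}
Let Assumptions~\ref{a:convex}, \ref{a:smooth} and~\ref{a:sg} hold. Use the parameters of Theorem~\ref{thm:thin} with $D=2\sqrt{d/m}$ and $\vartheta=2\kappa$.
\begin{enumerate}
\item[(a)] Suppose that a sampler has total variation error $\epsilon/(2T)$ on all admissible potentials and makes at most $Q$ value and gradient queries. Then Algorithm~\ref{alg:thin} can be run with error at most $2\epsilon$ in $O((Q+1)\log(2d/\epsilon))$ rounds, each carrying $O(d)$ numbers per client. With the smallest $n_c$, client $c$ draws
\[
\widetilde O\Bigl(w_c\Bigl(\frac{\sigma^2}m+\sigma\sqrt{\frac dm}\Bigr)+\kappa\Bigr)\ \text{losses}.
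\]
\item[(b)] Suppose also that $n_c\ge\sigma\sqrt{w_cdL/M}$ for all $c$. Then error $2\epsilon$ is reached by $T$ calls to any federated protocol that has error $\epsilon/(2T)$ whenever the global potential is admissible and the local losses are $C^2$, $(m/2)$-strongly convex and $CM$-smooth.
\end{enumerate}
\end{theorem}

\begin{remark}[Concrete round counts]
Fix $m$ and $\kappa$. For bounded noise, Theorem~\ref{thm:one}(a) transfers the $\widetilde O((d/\epsilon^2)^{1/3})$ Wasserstein bound of AFHMC to stochastic gradients. The sampler of \cite{CCLZ}, with the $\widetilde O(\kappa^{7/6}d^{1/6})$-query warm start announced there, gives $\widetilde O(d^{1/4})$ expected rounds in both noise regimes. (In Theorem~\ref{thm:rounds}, halt a sampler of expected cost $Q$ after $e^LQ$ queries.) For $\kappa\le2$ and $\delta=1/10$, the sampler of \cite{OpenAI} gives $d^{o(1)}$ rounds in Corollary~\ref{cor:one}. It needs the minimizer, so one first runs logarithmically many gradient steps and subtracts the negligible remaining slope. Table~\ref{tab} compares the rates.
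\end{remark}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Noise & Losses drawn & Rounds or sequential steps\\
\midrule
AFHMC \cite{AFHMC} & none & -- & $(d/\epsilon^2)^{1/3}$\\
FA-HMC \cite{FAHMC} & finite variance & $d/\epsilon^2$ & $\sqrt d/\epsilon$\\
SGLD \cite{PW} & fourth moment & $d/\epsilon$ & $\sqrt d/\epsilon$ or more\\
Proximal sampler \cite{CCDR} & finite variance & $d^{3/2}/\epsilon$ & $\sqrt d$ or more\\
Proximal sampler \cite{CCDR} & light tails & $d$ & $\sqrt d$ or more\\
\midrule
Algorithm~\ref{alg:one} & finite variance & $\sqrt d/\epsilon$ (optimal) & as with exact gradients\\
Algorithm~\ref{alg:thin} & sub-Gaussian & $\sqrt d$ (optimal) & as with exact gradients\\
\bottomrule
\end{tabular}
\caption{Proved rates for constant $m,\kappa,\sigma,N$ and $\t^{\,}$\unskip\ignorespaces}
\label{tab}
\end{table}

\noindent The table takes $\tau^2\asymp d$ and omits logarithms. Its first three rows measure error in $\W$, and the others in total variation. The earlier stochastic methods evaluate each drawn loss once, whereas ours reuse it.

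\begin{remark}[Sampled clients]
Take $N=1$ and let $P_1$ be the law of a randomly contacted device. Then $\sigma$ and $\tau$ measure gradient heterogeneity, and our sample bounds count contacted devices. The server works with one cohort in Algorithm~\ref{alg:one}, and with logarithmically many in Algorithm~\ref{alg:thin}.
\end{remark}

\section{Lower Bounds}

The noise terms above cannot be improved, even if all drawn losses are revealed in full to a server with unlimited computing power.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $d$, $N$, the weights and $M\ge m$. Consider an algorithm that draws at most $n$ losses in total.
\begin{enumerate}
\item[(a)] Let $\sigma\le\tau\le\sigma\sqrt d$ and $\epsilon\le\min\{1,\sigma/\sqrt m\}/20$. If its total variation error is at most $\epsilon$ on all instances satisfying Assumptions~\ref{a:convex}--\ref{a:var}, then $n\ge\sigma\tau/(700\,m\epsilon)$.
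\item[(b)] Let $\sigma^2\ge m$. If its error is at most $1/10$ on all instances satisfying Assumptions~\ref{a:convex}, \ref{a:smooth} and~\ref{a:sg}, then $n\ge C^{-1}(\sigma^2/m+\sigma\sqrt{d/m})$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch of proof.}
The targets are Gaussian. In (a), the signs of the coordinates of the mean are revealed only by rare samples. A correct output agrees with more of these signs than the algorithm can arrange. In (b), the noise lies in a hidden subspace. Estimation error inflates the variance of the output on that subspace, and the algorithm can compensate only on the span of its samples.

\section{Conclusions and Discussions}

In federated sampling, communication and data can be optimized separately. One frozen minibatch suffices for finite-variance noise, and logarithmically many suffice for high accuracy with light tails. Improvements to exact-gradient samplers therefore carry over to stochastic gradients. For isotropic noise, the factor $\sqrt d$ that \cite{AFHMC} broke for rounds remains necessary in the number of samples.

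\paragraph{Limitations.}
We optimize the number of drawn losses. The number of gradient evaluations is larger by the number of passes that the inner sampler makes. Our noise bounds are uniform in $\theta$, and our round bounds require every random loss to be strongly convex and smooth. For nonconvex targets, we bound the samples and the epochs, but not the cost of step 4. Each run yields one draw, and independent draws need fresh minibatches. We do not claim that the additive terms $\kappa\sqrt d$ and $\kappa$ are necessary, and we report no experiments.

\appendix
\section{Notations and standard facts}\label{app:facts}

A measure $\mu$ satisfies $\mathrm{LSI}(m)$ if $\KL(\nu\|\mu)\le\frac1{2m}\E_\nu\|\nabla\log\frac{d\nu}{d\mu}\|^2$ for all $\nu$ with a sufficiently regular density. We use the following facts.
\begin{enumerate}
\item[(F1)] If $g$ is $m$-strongly convex, then $\pi_g$ satisfies $\mathrm{LSI}(m)$ \cite{BGL}, and $\E_{\pi_g}\|x-\arg\min g\|^2\le d/m$ \cite[Proposition 1]{DM}.
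\item[(F2)] $\mathrm{LSI}(m)$ implies the inequalities of Poincar\'e, Talagrand and Herbst \cite{BGL}:
\[
\mathrm{Var}_\mu h\le\frac{\E_\mu\|\nabla h\|^2}m,\qquad \W^2(\nu,\mu)\le\frac2m\KL(\nu\|\mu),\qquad \log\E_\mu e^{h-\E_\mu h}\le\frac{\mathrm{Lip}(h)^2}{2m}.
\]
\item[(F3)] Consider Poisson processes with finite intensities $\lambda P$ and $\lambda'P$, where $\lambda,\lambda'>0$. The first has density $e^{\int(\lambda'-\lambda)dP}\prod_{F\in S}(\lambda/\lambda')(F)$ with respect to the second. Their total variation distance is at most $\int|\lambda-\lambda'|\,dP$. Their relative entropy is at most its symmetrized version, which equals $\int(\lambda-\lambda')(\log\lambda-\log\lambda')\,dP$.
\item[(F4)] Say that $X$ has \emph{variance proxy} $v$ if $\E e^{uX}\le e^{u^2v/2}$ for all real $u$. Then $\E X=0$, $\E X^2\le v$, $\E e^{X^2/(4v)}\le\sqrt2$, and $\E(X-a)_+\le(v/a)e^{-a^2/(2v)}$ for $a>0$.
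\end{enumerate}
We also use $\TV\le\frac12\sqrt{\chi^2}$, $\KL\le\chi^2$, Pinsker's inequality $\TV\le\sqrt{\KL/2}$, and the joint convexity of $\TV$, $\KL$ and $\W^2$.

Under Assumption~\ref{a:sg}, Jensen's inequality along a segment shows that
\begin{equation}\label{eq:incr}
(F-\fc)(x)-(F-\fc)(y)\quad\text{has variance proxy }\sigma^2\|x-y\|^2 .
\end{equation}
The function $\phi$ is $1$-Lipschitz, $\psi$ is $C^1$, and
\begin{equation}\label{eq:phi}
0<\psi'\le2,\qquad 0\le\psi''\le4\ \text{ away from }s=\tfrac12,\qquad 0\le\phi(s)-(1-s)\le(s-\tfrac12)_+ .
\end{equation}

\section{Proofs}

\subsection{Main proofs}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
List the drawn losses as $F_1,\dots,F_k$. Let $F_i$ belong to client $c_i$, and put $\alpha_i=w_{c_i}/n_{c_i}$. Then $\alpha_i\le1/n$ and $\sum_i\alpha_i=1$, so $\sum_i\alpha_i^2\le1/n$. Define
\[
\ell_i=\alpha_i(F_i-f^{(c_i)}),\qquad g_i=f+\sum_{j\le i}\ell_j,\qquad \mu_i=\pi_{g_i}.
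\]
Each $g_i$ is a convex combination of $m$-strongly convex functions. Moreover $\mu_0=\pi$ and $\mu_k=\pi_{\hat f}$. Write $\E_i$ for the expectation over $F_i$, given the earlier losses.

The function $\ell_i$ is $\alpha_i\tau$-Lipschitz, and $2\alpha_i^2\tau^2/m\le1/2$. Since $e^u-1\le1.3u$ on $[0,1/2]$, Lemma~\ref{lem:tilt}(a) gives $\chi^2(\mu_i\|\mu_{i-1})\le3\alpha_i^2\tau^2/m$. By Lemma~\ref{lem:avg},
\[
\chi^2(\E_i\mu_i\|\mu_{i-1})\le3\alpha_i^4\sigma^2\tau^2/m^2 .
\]
By (F2) and joint convexity,
\[
\TV(\E\mu_i,\E\mu_{i-1})\le\alpha_i^2\frac{\sigma\tau}m,\qquad \W(\E\mu_i,\E\mu_{i-1})\le\sqrt6\,\alpha_i^2\frac{\sigma\tau}{m^{3/2}} .
\]
Summing over $i$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
From $\tau\le\sigma\sqrt d$ we get $\tau/\sqrt m\le\frac12(\sigma\tau/m+\sqrt d)$. Hence $R\ge12\tau$.

\emph{Step 1: trimming succeeds.}
A gradient at $\theta_0$ is within $2\tau$ of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half of the $2n_c$ gradients in step 1 have this property, except with probability $e^{-n_c/4}$. In that case $a_c$ exists, and every valid choice is within $6\tau\le R/2$ of $\nabla\fc(\theta_0)$. A loss in step 2 is then discarded with probability
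\[
p_c\le4\tau^2/R^2\le1/36 .
\]
So fewer than $n_c$ losses remain with probability at most $e^{-n_c/4}$. All these failures together have probability at most $\epsilon/2$.

Condition on successful centers and on a successful pattern of discards. The retained losses are then independent, and those of client $c$ have the law $\tilde P_c$ of a loss conditioned on being retained. Let $\tilde f^{(c)}$ be its mean, and let $\tilde f=\sum_cw_c\tilde f^{(c)}$. Under $\tilde P_c$, Assumption~\ref{a:var} holds with $2\sigma^2$ and $2\tau^2$.

\emph{Step 2: the bias from trimming.}
Since $\E\zeta_F(x)=0$, the Cauchy--Schwarz inequality gives, for each unit vector $e$ and each $x$,
\[
|\langle e,\nabla\tilde f^{(c)}(x)-\nabla\fc(x)\rangle|
=\frac{|\E[\langle e,\zeta_F(x)\rangle\mathbf 1_{F\text{ discarded}}]|}{1-p_c}
\le\frac{\sigma\sqrt{p_c}}{1-p_c}\le\beta:=\frac{3\sigma\tau}R .
\]
The log-Sobolev and Pinsker inequalities yield
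\[
\TV(\pi_{\tilde f},\pi)\le\frac{\beta}{2\sqrt m}=\frac{30\sigma\tau}{mn}.
\]
As $\beta\le\sqrt m$, the minimizer $\tilde\theta$ of $\tilde f$ satisfies $\|\tilde\theta-\theta_0\|\le\beta/m+\sqrt{d/m}\le2\sqrt{d/m}$.

\emph{Step 3: replacement.}
Define $\alpha_i,\ell_i,g_i,\mu_i$ as in part (a), with $\tilde f^{(c)}$ and $\tilde f$ in place of $\fc$ and $f$. Both $\nabla F_i(\theta_0)$ and its mean are within $R$ of $a_{c_i}$. Therefore
\[
\|\nabla\ell_i(\theta_0)\|\le2R/n=\sqrt m/10,\qquad \|\nabla^2\ell_i\|\le M/n\le m/4 .
\]
The vectors $Z_i=\nabla g_i(\tilde\theta)$ form a martingale with $Z_0=0$ and $\E\|Z_k\|^2\le2\tau^2/n$. Let $\iota$ be the first index with $\|Z_\iota\|>z:=n\sqrt m/(10\kappa)$. Doob's inequality, $n\ge120\kappa\sqrt d$ and $\tau\le\sigma\sqrt d$ give
\[
\mathbb P(\iota\le k)\le\frac{200\kappa^2\tau^2}{mn^3}\le\frac{\sigma\tau}{mn}.
\]
On the event $\iota\ge i$, the minimizer of $g_{i-1}$ is within $z/m$ of $\tilde\theta$. By (F1), the quantity $A_i=\|\nabla\ell_i\|_{L^2(\mu_{i-1})}$ then satisfies
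\[
A_i\le\frac{\sqrt m}{10}+\frac Mn\Bigl(3\sqrt{\frac dm}+\frac zm\Bigr)\le\frac{\sqrt m}4 .
\]
Lemma~\ref{lem:tilt}(b) gives $\chi^2(\mu_i\|\mu_{i-1})\le11A_i^2/m$. Also $\E_iA_i^2\le2\alpha_i^2\tau^2$. By Lemma~\ref{lem:avg}, on $\iota\ge i$,
\[
\TV(\E_i\mu_i,\mu_{i-1})\le\tfrac12\sqrt{44}\,\alpha_i^2\frac{\sigma\tau}m\le4\alpha_i^2\frac{\sigma\tau}m .
\]
The event $\iota\ge i$ is determined by $F_1,\dots,F_{i-1}$. Telescoping the stopped sequence therefore gives $\TV(\E\mu_{k\wedge\iota},\pi_{\tilde f})\le4\sigma\tau/(mn)$.

The total error is at most $\epsilon/2+35\sigma\tau/(mn)\le\epsilon$. If trimming succeeds and $\iota>k$, the minimizer of $\hat f$ is within $2\sqrt{d/m}+z/m\le n/\sqrt m$ of $\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Take $C_0$ so large that admissible integers $n_c$ exist and $e^L\ge104NT/\epsilon^2$. We first analyze the \emph{uncapped} algorithm. In it, given $G_c$ and $t_c$, the multiset $S_c$ is a Poisson process with intensity $n_c\phi(s_{c,F}(\theta,t_c))P_c(dF)$. Let $O=(G_c,S_c)_{c\le N}$, and let $\mathcal O_x$ be its law when the current state is $x$.

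\emph{Step 1: the minibatch reveals little about the state.}
Condition on the variables $G_c$ and $t_c$, whose law does not depend on the state. Since $\phi$ is $1$-Lipschitz and $\log\phi$ is $2$-Lipschitz, (F3) and \eqref{eq:incr} give
\begin{equation}\label{eq:weak}
\KL(\mathcal O_x\|\mathcal O_y)\le\sum_c\frac{2w_c^2}{n_c}\,\E\bigl[\bigl((F-G_c)(x)-(F-G_c)(y)\bigr)^2\bigr]\le\frac{4\sigma^2}n\|x-y\|^2 .
\end{equation}

\emph{Step 2: the Bayes posterior.}
Let $\Gamma$ be the joint law of $(x,t,O)$ when the state is $x\sim\pi$, where $t=(t_c)_c$. Define
\[
b=\sum_cb_c,\qquad b_c=n_c\int\bigl[\phi(s_{c,F}(x,t_c))-1+s_{c,F}(x,t_c)\bigr]P_c(dF)\ge0 .
\]
By (F3), the density of $S_c$ with respect to the Poisson process of intensity $n_cP_c$ is
\[
\exp\bigl(w_c(\fc-G_c)(x)-t_c-b_c\bigr)\prod_{F\in S_c}\phi(s_{c,F}(x,t_c)).
\]
Multiply these densities by the prior density $e^{-f(x)-\sum_ct_c/\vartheta}$. The terms $w_c\fc$ cancel against $f$. Thus the conditional law of $(x,t)$ given $O$ under $\Gamma$ is
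\[
K_O\propto\exp\Bigl(-\sum_cV_c(x,t_c)-b\Bigr).
\]
Let $\hat K_O\propto e^bK_O$. Its $x$-marginal is $\pi_U$. By Lemma~\ref{lem:defect}, it is well defined for $\Gamma$-almost every $O$. Since $\E_{K_O}e^b\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:post}
\KL(\hat K_O\|K_O)\le\E_{\hat K_O}b\le\log\E_{\hat K_O}e^b\le\log\E_{K_O}e^{2b}.
\end{equation}

\emph{Step 3: one epoch.}
Let the state have law $\rho$, and let $\rho'$ be the law of $\theta'$. Write $\mathcal O_\rho=\int\mathcal O_x\,\rho(dx)$ and $h=\KL(\mathcal O_\rho\|\mathcal O_\pi)$. Applying joint convexity and \eqref{eq:weak} to an optimal coupling gives $h\le4\sigma^2\W^2(\rho,\pi)/n$. Now use data processing, the chain rule, \eqref{eq:post}, and the inequality $\E_\nu u\le\KL(\nu\|\mu)+\log\E_\mu e^u$:
\[
\KL(\rho'\|\pi)\le h+\E_{\mathcal O_\rho}\log\E_{K_O}e^{2b}\le2h+\log\E_\Gamma e^{2b}.
\]
By Lemma~\ref{lem:defect},
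\begin{equation}\label{eq:epoch}
\KL(\rho'\|\pi)\le\frac{8\sigma^2}n\W^2(\rho,\pi)+5Ne^{-L}.
\end{equation}

\emph{Step 4: iteration.}
Let $H_j$ be the relative entropy to $\pi$ of the law of $\theta'$ in epoch $j$. The projection is $1$-Lipschitz. By \eqref{eq:tail} below, it moves a draw from $\pi$ by at most $32e^{-L}/m$ in mean square. By Talagrand's inequality, the law of the next state therefore has squared distance $\W^2$ at most $(4H_j+64e^{-L})/m$ from $\pi$. Since $n\ge64\sigma^2/m$, inequality \eqref{eq:epoch} yields
\[
H_1\le\frac{mD^2}8+5Ne^{-L},\qquad H_{j+1}\le\frac{32\sigma^2}{mn}H_j+13Ne^{-L}\le\frac{H_j}2+13Ne^{-L}.
\]
So $H_T\le2^{-T}mD^2/4+26Ne^{-L}\le\epsilon^2/2$. The uncapped algorithm has total variation error at most $\epsilon/2$.

Every epoch starts in $\B(\varrho)$. By Lemma~\ref{lem:defect}, restoring the caps adds at most $4NTe^{-L}\le\epsilon/2$. Finally, client $c$ draws $5Tn_c$ losses, and $\sigma/\sqrt m\le1+\sigma^2/m$ gives the stated count.
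\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
By (F1), Theorem~\ref{thm:thin} applies with the stated $D$. Put $\varrho_1=3e^L/\sqrt m$. Fix an epoch and work on the event of Lemma~\ref{lem:cond}.

Lemma~\ref{lem:ext} provides an admissible potential $\hat U$ that equals $U$ on $\B(\varrho_1)$. Both functions are $(m/2)$-strongly convex, and they share a minimizer in $\B(e^L/\sqrt m)$. Since $\sqrt{2d}\le e^L$, facts (F1) and (F2) show that $\pi_U$ and $\pi_{\hat U}$ each put mass at most $\exp(-e^{2L}/4)\le e^{-L}$ outside $\B(\varrho_1)$. Hence $\TV(\pi_U,\pi_{\hat U})\le2e^{-L}$.

For (a), the server runs the given sampler on $\hat U$. After one initial round at $\theta_0$, each query is answered by summing the pairs $(U_c(x),\nabla U_c(x))$. For every current state, this changes the law of $\theta'$ by at most $\epsilon/(2T)+3e^{-L}$, including the failure probability of Lemma~\ref{lem:cond}. Over $T$ epochs the added error is at most $\epsilon$.

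For (b), each client applies Lemma~\ref{lem:ext} to $U_c/w_c$. The weighted sum of these extensions is admissible and equals $U$ on $\B(\varrho_1)$. The same error bound follows.
\end{proof}

\subsection{Lemmas}

For a function $\ell$, let $\mu_\ell$ be the probability measure proportional to $e^{-\ell}\mu$.

\begin{lemma}[Averaging a centered perturbation]\label{lem:avg}
Let $\mu=\pi_g$, with $g$ $m$-strongly convex. Let $\ell$ be a random $C^1$ function such that $\mu_\ell$ is well defined, $\E\nabla\ell(x)=0$, and $\mathrm{Cov}(\nabla\ell(x))\preceq s^2I$ for all $x$. Then
\[
\chi^2(\E\mu_\ell\|\mu)\le\frac{s^2}m\,\E\chi^2(\mu_\ell\|\mu).
\]
\end{lemma}

\begin{proof}
We may assume that $\E\chi^2(\mu_\ell\|\mu)<\infty$. Let $r=d\mu_\ell/d\mu$, so that $\nabla r=-r\nabla\ell$. The function $\E[r\|\nabla\ell\|]\le s\sqrt d\,(\E r^2)^{1/2}$ belongs to $L^2(\mu)$. By Fubini's theorem, $\bar r=\E r$ has weak gradient
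\[
\nabla\bar r=-\E[r\nabla\ell]=-\E[(r-1)\nabla\ell].
\]
Testing against a unit vector and applying Cauchy--Schwarz gives $\|\nabla\bar r\|^2\le s^2\E(r-1)^2$. Integrate against $\mu$ and apply the Poincar\'e inequality to $\bar r$.
\end{proof}

\begin{lemma}[Size of one perturbation]\label{lem:tilt}
Let $\mu=\pi_g$, with $g$ $m$-strongly convex.
\begin{enumerate}
\item[(a)] If $\ell$ is $A$-Lipschitz, then $1+\chi^2(\mu_\ell\|\mu)\le e^{2A^2/m}$.
\item[(b)] If $\|\nabla^2\ell\|\le m/4$ and $A=\|\nabla\ell\|_{L^2(\mu)}$, then $1+\chi^2(\mu_\ell\|\mu)\le e^{8A^2/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Center $\ell$ under $\mu$, and put $\Lambda(u)=\log\E_\mu e^{-u\ell}$. Then $\log(1+\chi^2)=\Lambda(2)-2\Lambda(1)+\Lambda(0)$. For (a), use $\Lambda(1)\ge0=\Lambda(0)$ and Herbst's inequality.

For (b), let $u\in[0,2]$. The potential of $\mu_{u\ell}$ is $(m/2)$-strongly convex. Its Talagrand and log-Sobolev inequalities give $\W(\mu,\mu_{u\ell})\le2uA/m\le4A/m$. Since $\nabla\ell$ is $(m/4)$-Lipschitz, it follows that $\|\nabla\ell\|_{L^2(\mu_{u\ell})}\le2A$. The Poincar\'e inequality yields $\Lambda''(u)=\mathrm{Var}_{\mu_{u\ell}}\ell\le8A^2/m$, which bounds the second difference.
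\end{proof}

\begin{lemma}[The defect and the caps]\label{lem:defect}
In the setting of Theorem~\ref{thm:thin}, let $r=\|x-\theta_0\|$. Then
\begin{equation}\label{eq:tail}
\E_\pi\bigl[e^{mr^2/16}\mathbf 1_{r>\varrho}\bigr]\le2e^{-L},
\end{equation}
and $\log\E_\Gamma e^{2b}\le5Ne^{-L}$. For a state in $\B(\varrho)$, the capped and uncapped laws of $O$ are within $4Ne^{-L}$ in total variation.
\end{lemma}

\begin{proof}
Herbst's inequality gives $\pi(r>u)\le e^{-mu^2/8}$ for $u\ge2D$. Integration by parts bounds the left side of \eqref{eq:tail} by $2e^{-m\varrho^2/16}\le2e^{-L}$.

Fix $x$. Put $X_c=w_c(F-\fc)(x)$ with $F\sim P_c$, and $Y_c=w_c(\fc-G_c)(x)$. By \eqref{eq:incr}, these have variance proxies $n_cv_c$ and $v_c$ respectively, where
\[
v_c=w_c^2\sigma^2r^2/n_c\le w_c\sigma^2r^2/n .
\]
Under $\Gamma$, the $Y_c$ are independent given $x$. By \eqref{eq:phi} and $t_c\ge0$,
\begin{equation}\label{eq:bc}
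b_c\le\E(X_c-n_c/4)_++(Y_c-n_c/4)_+ .
\end{equation}

\emph{A bound for all $x$.}
We have $(y-n_c/4)_+\le y^2/n_c$, so the first term of \eqref{eq:bc} is at most $v_c$. For $a\ge1/4$ we also have $e^{2(y-a)_+}\le e^{2y}-2y$. This is clear for $y\le a$, and for $y>a$ it follows from $2ye^{-2y}\le e^{-1}\le1-e^{-2a}$. Hence $\E e^{2(Y_c-n_c/4)_+}\le e^{2v_c}$, and
\[
\E_\Gamma[e^{2b}\mid x]\le e^{4\sum_cv_c}\le e^{4\sigma^2r^2/n}\le e^{mr^2/16}.
\]

\emph{A bound for $r\le\varrho$.}
Here $n_cv_c\le n_c^2/(64L)$. By (F4),
\begin{equation}\label{eq:small}
\E(\pm X_c-n_c/4)_+\le n_ce^{-2L}\le e^{-L},
\end{equation}
and the same holds for $\pm Y_c$. Moreover, since $v_c\le n_c/64$ and $n_c\ge4L$,
\[
\E e^{2(Y_c-n_c/4)_+}\le1+e^{2v_c-n_c/2}\le1+e^{-L}.
\]
So $\E_\Gamma[e^{2b}\mid x]\le\exp(3Ne^{-L})$. Together with the previous bound and \eqref{eq:tail}, this gives $\log\E_\Gamma e^{2b}\le5Ne^{-L}$.

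\emph{The caps.}
The Poisson tail bound gives $\mathbb P(J_c>4n_c)\le e^{-n_c/2}\le e^{-L}$. Without that cap, $S_c$ is Poisson with intensity $n_c\min\{2,\phi\}P_c$. The expected missing intensity is
\[
\E(t_c-X_c-Y_c-n_c)_+\le\E(t_c-n_c/2)_++\E(-X_c-n_c/4)_++\E(-Y_c-n_c/4)_+ .
\]
The first term equals $\vartheta e^{-n_c/(2\vartheta)}\le e^{-L}$, and \eqref{eq:small} bounds the other two. Apply (F3) and sum over the clients.
\end{proof}

\begin{lemma}[Conditioning of the frozen problem]\label{lem:cond}
In the setting of Theorem~\ref{thm:rounds}, fix an epoch and its starting state. Each $U_c$ is $C^2$ and $(w_cm/2)$-strongly convex. With probability at least $1-e^{-L}$, the minimizer of $U$ lies in $\B(e^L/\sqrt m)$, and $\nabla^2U\preceq CMI$ on $\B(9e^L/\sqrt m)$. Under the condition of part (b), this event can be chosen so that also $\nabla^2U_c\preceq Cw_cMI$ on that ball for all $c$.
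\end{lemma}

\begin{proof}
\emph{Convexity.}
Put $F^\circ=F-\frac m2\|\cdot\|^2$ and $G_c^\circ=G_c-\frac m2\|\cdot\|^2$. These functions are convex and $M$-smooth. Substitute $u=t+w_cG_c^\circ(x)$ in the integral defining $U_c$. The domain $\{(x,u):u\ge w_cG_c^\circ(x)\}$ is convex, and
\[
V_c=w_c\Bigl(\frac m2\|x\|^2-\frac{G_c^\circ(x)}\vartheta\Bigr)+\Bigl(1+\frac1\vartheta\Bigr)u+\sum_{F\in S_c}\psi\Bigl(\frac{w_cF^\circ(x)-u}{n_c}\Bigr).
\]
The first term depends only on $x$, and it is $(w_cm/2)$-strongly convex because $\vartheta=2\kappa$. The other terms are jointly convex, because $\psi$ is convex and increasing. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $U_c$ is $(w_cm/2)$-strongly convex.

\emph{An upper bound on the Hessian.}
The integrand $e^{-V_c}$ decays exponentially in $t$, locally uniformly in $x$, and $\psi''$ is bounded and continuous except at one point. By dominated convergence, $U_c$ is $C^2$ and
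\[
\nabla^2U_c=\E_t\nabla_x^2V_c-\mathrm{Cov}_t(\nabla_xV_c)\preceq\E_t\nabla_x^2V_c,
\]
where $t$ has density proportional to $e^{-V_c(x,t)}$. For a vector $e$, define
\[
\Xi_c(x,e)^2=\frac{w_c^2}{n_c^2}\sum_F\langle\zeta_F(x),e\rangle^2,\qquad \Xi^2=\sum_c\Xi_c^2,
\]
where $F$ runs over all $5n_c$ losses drawn by client $c$ in the epoch. For $\|e\|=1$, \eqref{eq:phi} and $|S_c|\le4n_c$ give
\begin{equation}\label{eq:hess}
e^\top\nabla^2U_c(x)e\le9w_cM+\frac{4w_c^2}{n_c^2}\sum_{F\in S_c}\langle\nabla(F-G_c)(x),e\rangle^2\le9w_cM+32\,\Xi_c(x,e)^2 .
\end{equation}
The last step writes $\nabla(F-G_c)$ as $\zeta_F$ minus the average noise of the first $n_c$ losses, and applies Jensen's inequality to that average.

\emph{Uniform control of $\Xi$.}
Fix $x$ and a unit vector $e$. By (F4), and Jensen's inequality with the exponents $n^2w_c^2/n_c^2\le1$,
\[
\E\exp\Bigl(\frac{n^2\Xi^2}{4\sigma^2}\Bigr)\le2^{\frac52\sum_cn^2w_c^2/n_c}\le e^{2n}.
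\]
So $\Xi^2\le4\sigma^2(2n+y)/n^2$, except with probability $e^{-y}$. The function $\Xi$ is a seminorm in $e$, and it is $3M$-Lipschitz in $x$. Take a $\frac12$-net of the unit sphere and an $M^{-1/2}$-net of $\B(9e^L/\sqrt m)$. There are at most $e^{CdL}$ pairs of net points. A union bound shows that, except with probability $e^{-L}/2$,
\[
\sup_{x,e}\Xi^2\le C\Bigl(\frac{\sigma^2}n+\frac{\sigma^2dL}{n^2}+M\Bigr)\le CM .
\]
Here we used $n\ge64\sigma^2/m$ and $n\ge32\sigma\sqrt{dL/m}$. Summing \eqref{eq:hess} gives $\nabla^2U\preceq CMI$.

For a single client, (F4) gives $\E\exp(n_c^2\Xi_c^2/(4w_c^2\sigma^2))\le e^{2n_c}$, and $\Xi_c$ is $3w_cM$-Lipschitz in $x$. The same nets show that, except with probability $e^{-L}/2$, for all $c$,
\[
\sup_{x,e}\Xi_c^2\le Cw_c^2\Bigl(\frac{\sigma^2(n_c+dL)}{n_c^2}+M\Bigr).
\]
Under the condition of part (b), this is at most $Cw_cM$.

\emph{The minimizer.}
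We have $\nabla U_c=\E_t\nabla_xV_c$ and $\psi'\le2$. By Cauchy--Schwarz,
\[
\|\nabla U(\theta_0)-\nabla f(\theta_0)\|\le C\Bigl(\sum_cn_c\Bigr)^{1/2}\sup_e\Xi(\theta_0,e)\le C\sqrt{Ne^LM}.
\]
Also $\|\nabla f(\theta_0)\|\le M\sqrt{d/m}$. By strong convexity, the minimizer of $U$ is within $C(\kappa\sqrt d+\sqrt{N\kappa e^L})/\sqrt m$ of $\theta_0$. This is at most $e^L/\sqrt m$ when $C_0$ is large enough.
\end{proof}

\begin{lemma}[Extension from a ball]\label{lem:ext}
Let $U$ be $C^2$ with $\frac m2I\preceq\nabla^2U\preceq M'I$ on $\B(3\varrho_1)$. There is a $C^2$ function $\hat U$ that equals $U$ on $\B(\varrho_1)$ and satisfies $\frac m2I\preceq\nabla^2\hat U\preceq34M'I$ on $\R^d$. Its value and gradient at $x$ can be computed from those of $U$ at $x$ and at $\theta_0$.
\end{lemma}

\begin{proof}
Put $r=\|x-\theta_0\|$, $A=M'\varrho_1^2$, and
\[
q(x)=U(\theta_0)+\langle\nabla U(\theta_0),x-\theta_0\rangle+M'r^2-A .
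\]
Choose a $C^2$ function $\omega$ with $\omega(y)=0$ for $y\le0$, with $\omega(y)=y-A/2$ for $y\ge A$, and with $0\le\omega''\le2/A$. On $\B(3\varrho_1)$ we have $M'r^2/2-A\le q-U\le M'r^2-A$. Hence $\hat U=U+\omega(q-U)$ equals $U$ for $r\le\varrho_1$, and equals $q-A/2$ for $2\varrho_1\le r\le3\varrho_1$. Continue it by $q-A/2$ outside. For $r\le2\varrho_1$,
\[
\nabla^2\hat U=(1-\omega')\nabla^2U+2M'\omega'I+\omega''\,\nabla(q-U)\nabla(q-U)^\top,
\]
and $\|\nabla(q-U)\|\le4M'\varrho_1$. Both Hessian bounds follow.
\end{proof}

\section{Proof of the lower bounds}

By rescaling, take $m=1$ and $\theta_0=0$. All clients draw losses $F(x)=\frac12\|x\|^2-\langle z,x\rangle$ with the same law of $z$. The target is $\mathcal N(\mu,I)$, where $\mu=\E z$. The output $X$ is a randomized function of $n$ independent copies $z_1,\dots,z_n$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k$ be the largest odd integer not exceeding $\tau^2/\sigma^2$. Then $\tau^2/(3\sigma^2)\le k\le d$. Put $p=400\epsilon^2/\sigma^2\le1$, and choose uniform signs $\eta_1,\dots,\eta_k$. Let $z=\sigma\sqrt{k/p}\;\eta_ie_i$ with probability $p/k$ for each $i\le k$, and let $z=0$ otherwise. For each choice of signs, $\E zz^\top=\sigma^2\sum_{i\le k}e_ie_i^\top$, and $\mu_i=20\epsilon\eta_i/\sqrt k$ for $i\le k$. So $\|\mu\|\le1$ and Assumptions~\ref{a:convex}--\ref{a:var} hold.

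Consider the event $A_\eta=\{x:\sum_{i\le k}\eta_i\,\mathrm{sgn}(x_i)>0\}$, with $\mathrm{sgn}(0)=1$. Under the target, the summands are independent, and each equals $1$ with probability at least $1/2+4\epsilon/\sqrt k$. Let $h(u)$ be the probability of a positive majority when this probability is $1/2+u$. For $0\le u\le1/(5\sqrt k)$,
\[
h'(u)=k\binom{k-1}{(k-1)/2}\Bigl(\frac14-u^2\Bigr)^{(k-1)/2}\ge\sqrt{k/2}\,(1-2ku^2)\ge\frac{\sqrt k}2 .
\]
Thus $\pi(A_\eta)\ge1/2+2\epsilon$, and correctness forces $\mathbb P(X\in A_\eta)\ge1/2+\epsilon$.

Let $J$ be the number of signs revealed by the data, so that $\E J\le np$. Given the data and $X$, the other signs remain independent and uniform. Fixing $J$ terms raises a sum of $k$ uniform signs by at most $2J$. That sum takes only odd values, each with probability at most $1/\sqrt k$. Therefore
\[
\mathbb P(X\in A_\eta)\le\frac12+\frac{np}{\sqrt k}.
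\]
It follows that $n\ge\epsilon\sqrt k/p\ge\sigma\tau/(700\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
First take $z\sim\mathcal N(\pm e_1,\sigma^2I)$. The two targets are more than $0.68$ apart in total variation. By Pinsker's inequality, the two laws of the data are at most $\sqrt n/\sigma$ apart. Hence $n\ge\sigma^2/5$. Since $\sigma\ge1$, this proves the claim if $d$ is bounded or if $\sigma\ge\sqrt d$. It remains to show $n\ge C^{-1}\min\{d,\sigma\sqrt d\}$ for large $d$. We may assume that $n\le d/4$ and, after ignoring one coordinate, that $d$ is even.

Let $\Pi$ be a uniformly random orthogonal projection of rank $d/2$. Draw $\mu\sim\mathcal N(0,\Pi/4)$, and let $z\sim\mathcal N(\mu,\sigma^2\Pi)$. The instance satisfies the assumptions whenever $\|\mu\|\le\sqrt d$, which has probability at least $0.99$ for large $d$.

The data span an $n$-dimensional subspace $E$. By rotation invariance, given the data, the range of $\Pi$ is the sum of $E$ and a uniformly random $(d/2-n)$-dimensional subspace of $E^\perp$. Gaussian conjugacy gives
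\[
\mu=\hat\mu+\sqrt s\,\Pi g,\qquad s=\frac1{4+n/\sigma^2},\qquad \hat\mu=\frac s{\sigma^2}\sum_iz_i,
\]
where $g\sim\mathcal N(0,I)$ can be taken independent of the data, of $\Pi$ and of $X$.

Put $\Psi(y)=y^\top(2\Pi-I)y$, $Y=X-\mu$ and $u=X-\hat\mu$. Then
\begin{equation}\label{eq:stat}
\Psi(Y)=\Psi(u)-2\sqrt s\,\langle u,\Pi g\rangle+s\|\Pi g\|^2 .
\end{equation}
Let $u_\perp$ be the component of $u$ in $E^\perp$. Given the data and $X$, we have $\Psi(u)\ge\Psi(u_\perp)=\|u_\perp\|^2(2B-1)$, where $B\sim\mathrm{Beta}(d/4-n/2,\,d/4)$. The variable $2B-1$ has mean $-n/(d-n)\ge-2n/d$ and variance at most $4/d$. By Chebyshev's inequality, each of the events
\[
\Psi(u)\ge-\|u\|^2\Bigl(\frac{2n}d+\frac{20}{\sqrt d}\Bigr),\qquad |\langle u,\Pi g\rangle|\le10\|u\|,\qquad \frac d4\le\|\Pi g\|^2\le d
\]
has probability at least $0.99$ for large $d$.

A standard Gaussian vector $y$ satisfies both $\Psi(y)\le10\sqrt d$ and $\|y\|\le2\sqrt d$ with probability at least $0.95$. By correctness, $Y$ satisfies both with probability at least $0.84$. So there is an outcome on which all these events hold. On it $\|u\|\le3\sqrt d$, and \eqref{eq:stat} gives
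\[
sd/4\le18n+220\sqrt d .
\]
Finally, $s\ge\min\{1/8,\sigma^2/(2n)\}$. If the minimum is $1/8$, then $n\ge d/C$ for large $d$. Otherwise $\sigma^2d\le C(n^2+n\sqrt d)$, and $\sigma\ge1$ gives $n\ge\sigma\sqrt d/C$.
\end{proof}

\end{document}
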